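# WHY THE OPTIMAL DESIGN RANDOMIZES ITSELF

Claude

*Autonomous unpublished manuscript*

This paper studies the deterministic treatment assignment that minimizes Bayesian risk under a squared exponential prior with reflecting boundaries. Units are sampled at random. The prior may be wrong in any way: outcomes need only have finite variance.

We show that, on any fixed fraction of the sample less than one, this assignment is asymptotically equivalent in total variation to an explicit rerandomization design. Its mean squared error is at most $1+o(1)$ times that of complete randomization, uniformly over all outcome distributions.

For each outcome distribution, the difference in means is asymptotically normal, attains the semiparametric efficiency bound, and yields valid confidence intervals. No smoothness is required, and the number of covariates is fixed but arbitrary.

JEL Codes: C9, C14

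## 1. INTRODUCTION

An experimenter has sampled $n$ units, recorded their covariates, and must split them into two arms. Kasy (2013) showed that a Bayesian should do so deterministically, and proposed minimizing risk under a squared exponential Gaussian process prior. The standing objection is that the prior may be wrong. Randomization delivers root-$n$ estimates and valid confidence intervals whatever the regression functions look like. A single split, tuned to infinitely differentiable functions, seems to promise neither.

Kasy proved that random sampling can replace random assignment for identification. We ask whether it can also do so for estimation and inference. For the squared exponential prior on a cube, with reflecting boundaries, it can.

We show, first, that the optimal design *randomizes itself*. Take any prespecified 99% of the units, and reveal their exact covariates, treatments and both potential outcomes. Asymptotically, no test can tell whether treatment was assigned by the optimal design or by a certain rerandomization design (theorem 1).

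We show, second, that the optimal design is uniformly as robust as complete randomization, and efficient for every square-integrable outcome distribution (theorem 2 and corollary 1). Third, the usual normal confidence intervals are asymptotically exact (theorem 3).

The intuition is that the best of exponentially many splits achieves an extraordinarily small imbalance. The leading digits of the covariates determine a large set of contenders, and remote digits pick the winner. Under random sampling those digits act as a lottery, which no outcome function can anticipate.

The closest earlier work is Kallus (2018), who studies kernel-optimal splits and proves model-free consistency for universal kernels (his theorem 13). Schultzberg and Johansson (2020) and Johansson et al. (2021) discuss sampling-based inference for the split that best balances finitely many means. Efficiency without smoothness is known for randomized designs such as the kernel Gram–Schmidt walk (Cytrynbaum, 2026, building on Harshaw et al., 2024). We know of no earlier root-$n$ guarantee for the nonparametric optimal split that holds for all outcome distributions. For best-choice rerandomization, the theory of Wang and Li (2023) covers $o(n^{2/7})$ covariates and a number of draws limited by a Berry–Esseen bound. Here, with $p$ covariates, about $n^{p/(p+2)}$ functions are balanced and the number of draws is superpolynomial.

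The idea that remote digits make optimal partitions random comes from number partitioning (Bauke et al., 2004). Factorial moments, with tuples classified by rank, were used there by Borgs et al. (2001, 2009). Turner et al. (2020) determine the optimal value for Gaussian vectors in growing dimension. Fourier methods for high-dimensional balance appear in Kuperberg et al. (2017). Our proof uses no Gaussian approximation for the imbalances. It relies instead on resampling the last digits of some covariates, and on a convexity argument that localizes a Fourier integral.

Section 2 gives examples, and section 3 the setup. Section 4 studies a randomized benchmark. Sections 5 to 7 prove the three theorems. Two lemmas are proved in the appendices.

Constants $c,C>0$ and $o(1)$ terms may depend on fixed parameters. Outside section 7 they do not depend on the distribution of outcomes given covariates. A quantity is *negligible* if its expected absolute value is $O(n^{-A})$ for every $A$. We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=Ef(X_i)^2$. Throughout, $n$ is large.

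## 2. MOTIVATING EXAMPLES

Random sampling alone does not make an optimal design robust. Let $X_i$ be uniform on $[0,1]$, cut this interval into $N=n^3$ equal cells, and let $r(x)=\pm1$ alternate between cells. By Cauchy–Schwarz,
$$K(x,y)=N\,\mathbf 1(x,y\text{ share a cell})-r(x)r(y)$$
is a covariance kernel. With probability tending to one no two units share a cell. The imbalance of an assignment $d\in\{\pm1\}^n$ is then
$$\sum_{i,i'}d_id_{i'}K(X_i,X_{i'})=Nn-\Big(\sum_id_ir(X_i)\Big)^2.$$
The optimal split therefore sorts units by $r$. If both potential outcomes equal $r(X_i)$, the treatment effect is zero, but the difference in means is $\pm2+o_p(1)$. Yet treatment is unconfounded.

Approximation by smooth functions does not settle the question either. The design below balances frequencies up to order $n^{1/(p+2)}$ almost perfectly. A function of smoothness $s$ leaves a residual of size $n^{-s/(p+2)}$. If the assignment lined up with this residual, efficiency would require $s>(p+2)/2$. We have to show that it does not line up with any residual.

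## 3. THE SETUP

**Assumption 1** (Sampling) *The triples $(X_i,Y_i^+,Y_i^-)$, $i\le n$, are i.i.d., and $n$ is even. The covariates have a density on $[0,1]^p$ lying between $c_0>0$ and $1/c_0$. Potential outcomes have finite variance. The assignment $D$ lies in*
$$\mathscr D=\Big\{d\in\{\pm1\}^n:\sum_i d_i=0\Big\}$$
*and depends only on $X=(X_i)$ and an independent randomization device. We observe $Y_i=Y_i^{D_i}$.*

Let $f_\pm$ and $\sigma_\pm^2$ be the conditional means and variances of $Y_i^\pm$ given $X_i$. Put
$$\beta=\frac1n\sum_i(f_+-f_-)(X_i),\qquad \widehat\beta=\frac2n\sum_iD_iY_i,\qquad V=2E[\sigma_+^2(X_i)+\sigma_-^2(X_i)].$$
The efficiency bound of Hahn (1998) for the population effect $E\beta$, with equal arms, is $V+\operatorname{Var}((f_+-f_-)(X_i))$.

Let $e_j$, $j\in\mathbb N_0^p$, be the orthonormal cosine basis of the cube, with $e_j(x)\propto\prod_\ell\cos(\pi j_\ell x_\ell)$.

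**Assumption 2** (Design prior) *The experimenter computes risk as if errors were $N(0,\sigma^2)$ with $\sigma>0$, and $f_+,f_-$ were independent Gaussian processes with flat priors on their intercepts and covariance*
$$K(x,y)=\sum_j\lambda_je_j(x)e_j(y),\qquad\lambda_j=e^{-a|j|^2},\quad a>0.$$

For $a=\pi^2l^2/2$, this kernel is proportional to $\exp(-|x-y|^2/2l^2)$ summed over the mirror images of $y$ in the faces of the cube. Assumption 2 only defines the design. It places no restriction on the data.

Let $\phi(x)=(\sqrt{\lambda_j}e_j(x))_{j\ne0}$ and $S_d=\sum_id_i\phi(X_i)$. Let $W_\pm$ be the sum of outer products of the $\phi(X_i)$ in arm $\pm$, centered at the arm mean. Bayesian risk is $4\sigma^2/n+2Q(d)/n^2$, where
$$Q(d)=|S_d|^2\quad\text{or}\quad Q(d)=\tfrac12\sum_\pm S_d'(I+W_\pm/\sigma^2)^{-1}S_d.\tag{1}$$
The first formula is for $\widehat\beta$ and the second for the posterior mean of $\beta$; compare Kasy (2013, theorems 5 and 6). Both follow by centering $\phi$ within each arm. The arm means differ from the overall mean by $\pm S_d/n$, and the slopes have prior covariance $I$ and posterior covariance $(I+W_\pm/\sigma^2)^{-1}$.

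**Definition 1** (Optimal design) *$D^*$ minimizes either criterion in (1) over $\mathscr D$, with ties broken measurably. One fair coin decides which of the two groups is treated.*

The coin does not affect the squared imbalance of any function.

Define $k$ by
$$\frac a2\sum_{j\neq0}(k^2-|j|^2)_+=n\log2,\tag{2}$$
and put $k_\pm=k\pm\sqrt k$. Let $J=\{0<|j|\le k_+\}$ and $J_0=\{0<|j|\le k_-\}$, with sizes $M$ and $m$. Then
$$M\asymp k^p,\qquad M-m=o(m),\qquad n\asymp Mk^2.$$
Let $\psi=(e_j)_{j\in J}$ and $s_d=\sum_id_i\psi(X_i)$. Put $\lambda_*=e^{-ak_-^2}$ and $\lambda_j^\circ=\min(\lambda_j,\lambda_*)$. Let $\Lambda,\Lambda^\circ$ be the diagonal matrices with entries $\lambda_j,\lambda_j^\circ$, $j\in J$.

**Definition 2** (Rerandomization) *$D^\circ$ minimizes $s_d'\Lambda^\circ s_d$ among*
$$T=\Big\lceil\tfrac12|\mathscr D|(\det\Lambda^\circ/\det\Lambda)^{1/2}\Big\rceil$$
*independent uniform draws from $\mathscr D$. Ties go to the earliest draw.*

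By (2), $\log T\asymp Mk^{3/2}=o(n)$. Given $X$, therefore, $D^\circ$ puts probability at most $2^{-n+o(n)}$ on any assignment, whereas $D^*$ takes two values.

## 4. A RANDOMIZED BENCHMARK

Write $\operatorname{Av}$ for the average over $d\in\mathscr D$. For $\kappa>0$ and $J'\subset J$ define
$$q_{J'}(s)=\frac\kappa2\sum_{j\in J'}\lambda_j^\circ s_j^2,\qquad h=e^{-q_J},\qquad Z=\operatorname{Av}h(s_d).$$
Let $\mu$ be the distribution on $\mathscr D$ proportional to $h(s_d)$, and write $\mu(\cdot)$ for its expectation. Put $\bar q=\mu(q_J)$ and $q''=q_{J\setminus J_0}$.

Identify $(t_0,t)$ with the function $g=t_0+t\cdot\psi$. Under the measure $\nu$, let $t_0$ be uniform on $[-\pi/2,\pi/2]$ and let $t\sim N(0,\kappa\Lambda^\circ)$ independently. Integration over $t_0$ enforces equal arms, so
$$\operatorname{Av}h(s_d-v)=\frac{2^n}{|\mathscr D|}\int e^{-\mathrm it\cdot v}\prod_i\cos g(X_i)\,d\nu.\tag{3}$$
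The integrand changes sign even for $v=0$. The next lemma, proved in appendix A, shows that only its positive central part matters. Fix $\gamma\in(0,1/2]$, and let
$$\mathcal G=\{|t_0|\le\pi/2,\ |t|\le e^{k^{5/3}}\},\qquad\mathcal G_0=\{\|g\|_\infty\le\gamma\}.$$

**Lemma 1** (Localization) *With probability at least $1-e^{-k}$, for every even log-concave density $\rho$,*
$$\int_{\mathcal G\setminus\mathcal G_0}\prod_i|\cos g(X_i)|\,\rho(g)\,dg\le e^{-k}\int_{\mathcal G_0}\prod_i\cos g(X_i)\,\rho(g)\,dg,$$
*and the same holds with any two units deleted.*

Call this event $\mathcal A$.

**Proposition 1** *On $\mathcal A$ there is a measurable choice of $\kappa$, with $|\log\kappa-ak^2|\le k$, such that:*

1. *$TZe^{\bar q}=1$.*
2. *$\operatorname{Av}h(s_d-v)\le2Z$ for all $v$.*
3. *$\bar q\le M$, $\ \bar q-\mu(q'')=m/2+o(1)$, and $\operatorname{Var}_\mu(q'')=o(m)$.*
4. *$\mu\big((\sum_id_iy_i)^2\big)\le(\sec^2\gamma+o(1))|y|^2$ for all $y\in\mathbb R^n$.*

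**Proof:** We prove claims 2–4 for every $\kappa$ in the stated range. Let $z=\int_{\mathcal G_0}\prod_i\cos g(X_i)\,d\nu$. The set $\mathcal G_0$ lies in $\{|t|\le1\}$. It contains the cube of half-side $n^{-2}$, on which the product exceeds $1/2$. Hence
$$\log z=-\tfrac12\sum_{j\in J}(\log\kappa\lambda_j^\circ)_++O(M\log n)=O(Mk^{3/2}).\tag{4}$$
The variances of $\nu$ are at most $e^{Ck^{3/2}}$, so $\nu(\mathcal G^c)$ is doubly exponentially small in $k$. By lemma 1, the absolute integral outside $\mathcal G_0$ is at most $2e^{-k}z$. With (3), this gives $Z\sim2^nz/|\mathscr D|$ and claim 2.

Inserting $(\sum d_iy_i)^2$ in (3), with $v=0$, changes the integrand on $\mathcal G_0$ to
$$\prod_i\cos g(X_i)\Big[\sum_iy_i^2\sec^2g(X_i)-\Big(\sum_iy_i\tan g(X_i)\Big)^2\Big].$$
The bracket is at most $|y|^2\sec^2\gamma$. Outside $\mathcal G_0$, each term $y_iy_{i'}$ retains all but at most two cosines, so these terms contribute $O(ne^{-k})|y|^2z$. This proves claim 4.

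Let $r_{J'}(t)=\sum_{j\in J'}t_j^2/(\kappa\lambda_j^\circ)$, and let $\langle\cdot\rangle$ denote integration against the normalized signed measure $\prod_i\cos g(X_i)\,d\nu$. Scale the variances in $J'$ by a common factor, and differentiate the logarithm of (3) twice. This gives
$$\mu(q_{J'})=\frac{|J'|-\langle r_{J'}\rangle}2,\qquad \operatorname{Var}_\mu q_{J'}=\frac{|J'|}2-\langle r_{J'}\rangle+\frac{\langle r_{J'}^2\rangle-\langle r_{J'}\rangle^2}4.$$

These integrals may be restricted to $\mathcal G_0$ with negligible error. Indeed $r_{J'}+r_{J'}^2\le CM^2e^{r_J/2M}$, and lemma 1 applies to $e^{r_J/2M}d\nu$. The function
$$t\mapsto\int\mathbf 1_{\mathcal G_0}\prod_i\cos g(X_i)\,dt_0$$
is even and log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). It thus decreases along rays. Rescaling $t$ shows that the factor $e^{r_J/2M}$ multiplies $z$ by at most $(1-1/M)^{-M/2}\le2$.

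After this restriction, the law of $t$ is $N(0,\Sigma)$, $\Sigma=\kappa\Lambda^\circ$, reweighted by a log-concave function. Such a law satisfies $\operatorname{Var}u\le E[\nabla u'\Sigma\nabla u]$ (Brascamp and Lieb, 1976). So $\operatorname{Var}r_{J'}\le4Er_{J'}$, and $\operatorname{Var}_\mu q_{J'}\le|J'|/2+o(1)$. Also $r_{J_0}\le1/(\kappa\lambda_*)=o(1)$ on $\mathcal G_0$. Claim 3 follows.

Finally, for $\log\kappa=ak^2+u$, equation (4) gives
$$\log(TZe^{\bar q})=n\log2-\tfrac12\sum_{j\in J}\big(a(k^2-|j|^2)+u\big)_++O(M\log n).$$
By (2) this is positive at $u=-k$ and negative at $u=k$. Take the smallest root. □

## 5. SELF-RANDOMIZATION OF THE OPTIMAL DESIGN

An observer who sees every covariate can recompute $D^*$. The next theorem shows that withholding any positive fraction of the sample is enough to make it random.

**Theorem 1** (Self-randomization) *Let assumptions 1 and 2 hold, and fix $\varepsilon,A>0$. Uniformly over nonrandom sets $B$ of at most $(1-\varepsilon)n$ units:*

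1. *For $D=D^*$ and $D=D^\circ$, and uniformly over measurable $\chi$ with values in $[0,1]$,*
$$E\chi(X_B,D_B)\le(1+o(1))\,E[\mathbf 1_{\mathcal A}\,\mu(\chi)]+O(n^{-A}).\tag{5}$$
2. *The total variation distance between the laws of $(X_i,Y_i^+,Y_i^-,D_i^*)_{i\in B}$ and $(X_i,Y_i^+,Y_i^-,D_i^\circ)_{i\in B}$ tends to zero, uniformly over outcome distributions.*

**Proof:** Applied to indicators, (5) puts both laws of $(X_B,D_B)$ within $o(1)$ of the law generated by $\mu$. Outcomes are then added by the same conditional distribution. It therefore suffices to prove (5).

*Step 1: Resampling the last digits.* Split the complement of $B$ into halves $B_1,B_2$. Write the covariate law as a mixture of the uniform law, with weight $c_0/2$, and a law with density at most $2/c_0$. Draw a sample $\tilde X$ from this mixture, and let $H$ be the units of $B_1$ drawn from the uniform component.

Cut the cube into cells of side $\delta=1/\lceil e^{k^{3/2}}\rceil$. For $i\in H$, draw $X_i$ uniformly from the cell of $\tilde X_i$. Otherwise set $X_i=\tilde X_i$. Both samples have the correct law, and $X_B=\tilde X_B$.

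Let $\mathcal F=\sigma(\tilde X,H)$. We work on the event that $\tilde X\in\mathcal A$ and $|H|\ge c_0\varepsilon n/8$, whose complement has negligible probability. From now on $\kappa,h,Z,\mu,\bar q$ refer to $\tilde X$. With $\vartheta=e^{-k^{4/3}}$, we have $|s_d-\tilde s_d|\le\vartheta$ for all $d$.

*Step 2: A common form for the criteria.* For $D^\circ$, call the $N=T$ draws *candidates*, and put $\Gamma=\Lambda^\circ$. For $D^*$, the $N=|\mathscr D|/2$ candidates are independent, fairly chosen representatives of the pairs $\{d,-d\}$. For the two criteria in (1), put
$$\Gamma=\Lambda\quad\text{or}\quad\Gamma=\Lambda^{1/2}\big[(I+\tilde W/2\sigma^2)^{-1}\big]_{JJ}\Lambda^{1/2},$$
where $\tilde W$ is the centered sum of outer products of all $\phi(\tilde X_i)$. The Schur complement formula gives
$$\Lambda^{-1}\preceq\Gamma^{-1}\preceq\Lambda^{-1}+n^3I.\tag{6}$$
We claim that
$$\kappa Q(d)=\kappa s_d'\Gamma s_d+o(1)\quad\text{whenever }\min(\kappa Q(d),\kappa s_d'\Gamma s_d)\le4M.\tag{7}$$

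The coordinates of $S_d$ outside $J$ have norm at most $\kappa^{-1/2}e^{-ck^{3/2}}$. This settles the first criterion. For the second, (6) and $Q(d)\ge c|S_d|^2/n$ give $|S_d|\le e^{-ck^2}$.

Now $e_je_{j'}$ is a bounded combination of at most $2^p$ functions $e_{j''}$ with $\lambda_{j''}\ge(\lambda_j\lambda_{j'})^2$. Each satisfies $|\sum_id_ie_{j''}(X_i)|\le\min(Cn,|S_d|\lambda_{j''}^{-1/2})$. Hence
$$\Big\|\sum_id_i\phi(X_i)\phi(X_i)'\Big\|_{HS}^2\le Cn^{3/2}|S_d|^{1/2}\sum_{j,j'}(\lambda_j\lambda_{j'})^{1/2}\le e^{-ck^2}.$$
Since $\phi$ is Lipschitz, $W_\pm=\tilde W/2+O(e^{-k})$ in operator norm. This proves (7).

For either design let $T_\Gamma=N(\det\Lambda^\circ/\det\Gamma)^{1/2}$. Then $|\log(T_\Gamma/T)|\le(\log n)^C$, by (6). Let $\zeta$ be the Gamma density with shape $m/2$ and scale one, so that $\max\zeta\asymp m^{-1/2}$. Define $x_0$ and the *level* $L$ by
$$e^{x_0}(T_\Gamma/T)\max\zeta=1,\qquad L(s)=\tfrac\kappa2s'\Gamma s-\bar q-x_0.$$
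Then $|x_0|\le(\log n)^C$.

For $D^*$, the set $\{L\le A\log n\}$ lies in the nonrandom ellipsoid
$$\mathcal E=\{s:s'\Lambda s\le e^{-ak^2+2k}\},\qquad\operatorname{vol}\mathcal E\le2^{-n}e^{o(n)},\tag{8}$$
where the volume bound follows from (2). For $D^\circ$, replace $\Lambda$ by $\Lambda^\circ$ in the ellipsoid. In both cases $N\operatorname{vol}\{L\le A\log n\}\le e^{o(n)}$.

*Step 3: Smoothed counts.* By (B.2) in appendix B, there is an $\Omega=e^{Ck}$ such that
$$E|\cos g(X_i)|\le1-c\quad\text{whenever }|t|\ge\Omega.\tag{9}$$
Take the de la Vallée Poussin kernel whose Fourier transform is one on $[-\Omega,\Omega]$, vanishes beyond $\pm(M+1)\Omega$, and is linear in between. As a difference of Fejér kernels it has $L^1$ norm at most $1+2/M$. By Bernstein's inequality its derivative has $L^1$ norm at most $CM\Omega$.

Let $G$ be the product of $M$ copies, and put $\bar G(u)=\sup_{|v|\le2\vartheta}|G(u+v)-G(u)|$. Then
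$$\|G\|_1\le C,\qquad\|G\|_\infty\le e^{o(n)},\qquad\|\bar G\|_1\le e^{-k}.$$

For an interval $U\subset(-\infty,A\log n]$, let $F=\mathbf 1(L\in U)$, $F^\circ=\mathbf 1(q_J-\bar q-x_0\in U)$, and
$$w(s)=\int_Ue^x\,\frac{\zeta(\bar q+x_0+x-q''(s))}{\max\zeta}\,dx,\qquad\mathcal I(\chi,U)=\mu(\chi w).$$
We show that
$$N\operatorname{Av}\big[\chi\,(F*G)(s_d)\big]=\mathcal I(\chi,U)+\text{negligible},\tag{10}$$
and that the left side is at most $n^C$ in absolute value.

Split $s=(s_{(0)},s_{(1)})$ into its coordinates inside and outside $J_0$. Polar coordinates and claim 1 of proposition 1 give
$$T_\Gamma\int F^\circ\,ds_{(0)}=Z^{-1}\int hw\,ds_{(0)}.$$
Both $T_\Gamma F^\circ$ and $hw/Z$ are at most $n^{A+1}h/Z$. We obtain
$$\begin{aligned}
N\operatorname{Av}[\chi\,(F*G)(s_d)]&=T_\Gamma\operatorname{Av}\chi\int F^\circ(s)\,G\big(s_d-\Gamma^{-1/2}(\Lambda^\circ)^{1/2}s\big)\,ds\\
&\approx T_\Gamma\operatorname{Av}\chi\int F^\circ(s)\,G\big(\tilde s_d-(0,s_{(1)})\big)\,ds\\
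&=Z^{-1}\operatorname{Av}\chi\int (hw)(s)\,G\big(\tilde s_d-(0,s_{(1)})\big)\,ds\\
&\approx Z^{-1}\operatorname{Av}\big[\chi\,((hw)*G)(\tilde s_d)\big].
\end{aligned}$$

To justify the approximations, note that $\kappa\lambda_*\ge e^{ck^{3/2}}$ and, in operator norm,
$$\|\Gamma^{-1/2}-(\Lambda^\circ)^{-1/2}\|^2\le\|\Gamma^{-1}-(\Lambda^\circ)^{-1}\|\le2/\lambda_*.$$
On the support of $F^\circ$, every argument of $G$ above is therefore within $2\vartheta$ of $\tilde s_d-s$. The same holds in the last approximation, except on $\{|s_{(0)}|>\vartheta\}$, whose contribution is doubly exponentially small. By claim 2 of proposition 1, the remaining errors are at most
$$Cn^{A+1}Z^{-1}\operatorname{Av}(h*\bar G)(\tilde s_d)\le Cn^{A+1}e^{-k}.$$
The same claim bounds the last line of the chain by $Cn^A$.

It remains to remove $G$. The characteristic function of $\zeta$ has modulus $|1+\mathrm i\omega|^{-m/2}$. Inverting it gives $hw=\int e^{\mathrm it\cdot s}d\nu'(t)$ with
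$$|\nu'|\le n^{A+1}\int|1+\mathrm i\omega|^{-m/2+(M-m)/2}\,N(0,\kappa\Lambda^\circ_\omega)\,d\omega.$$
Here $\Lambda_\omega^\circ$ is $\Lambda^\circ$ with its entries outside $J_0$ multiplied by $1+\omega^2$. Replacing $\kappa$ by $e^{ak^2+k}$ costs a factor of at most $e^{Mk}$. So $|\nu'|$ is dominated by a nonrandom measure of mass $e^{o(n)}$.

Convolution with $G$ affects only $|t|\ge\Omega$. Since $\chi$ does not involve the signs in $B_2$,
$$\big|\operatorname{Av}\chi e^{\mathrm it\cdot\tilde s_d}\big|\le C\sqrt n\int_{-\pi/2}^{\pi/2}\prod_{i\in B_2}|\cos g(X_i)|\,dt_0.$$
For such $t$, the right side has expectation at most $e^{-cn}$ by (9). As $1/Z\le e^{o(n)}$, equation (10) follows.

We have $\zeta(m/2+o(\sqrt m))\sim\max\zeta$. Claim 3 of proposition 1 and Chebyshev's inequality therefore give, uniformly for $|x|\le A\log n$,
$$\mathcal I(\chi,U)\le\mu(\chi)\int_Ue^ydy,\qquad\mathcal I(1,(-\infty,x])=(1+o(1))e^x.\tag{11}$$

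*Step 4: Poisson moments.* The following lemma is proved in appendix B.

**Lemma 2** *Fix $r_0$. There is an event $\mathcal S$, whose complement has negligible probability, such that for $r\le r_0$ and uniformly over $\chi_\ell,U_\ell$ as above,*
$$E\Big[\mathbf 1_{\mathcal S}\sum\prod_{\ell\le r}\chi_\ell(X_B,d_B^\ell)\,\mathbf 1(L(s_{d^\ell})\in U_\ell)\,\Big|\,\mathcal F\Big]=\prod_{\ell\le r}\mathcal I(\chi_\ell,U_\ell)+\text{negligible}.$$
*The sum is over ordered $r$-tuples of distinct candidates.*

*Step 5: The winner.* Let $\mathcal N(x)$ count candidates with level at most $x$, and put $\iota(x)=\mathcal I(1,(-\infty,x])$. By lemma 2, on $\mathcal S$ its fixed moments are those of a Poisson variable with mean $\iota(x)$, up to negligible errors. Such a variable satisfies $E(1-\mathcal N/\iota)^4\le4\iota^{-2}$ for $\iota\ge1$. Hence
$$P(\mathcal N(A\log n-1)=0)=O(n^{-2A}).\tag{12}$$

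Fix $\eta\in(0,1/2)$ and a large $x_1\in\eta\mathbb N$. Outside the event in (12), equation (7) puts the level of the chosen candidate within $\eta$ of the minimum. So either that level is at most $-x_1$, or it lies in a window $(x,x+\eta]\subset(-x_1,A\log n]$, with $x\in\eta\mathbb Z$, for which $\mathcal N(x-\eta)=0$.

Bound $\mathbf 1(\mathcal N=0)$ by $\sum_{i\le2r}(-1)^i\binom{\mathcal N}i$ if $x\le x_1$, and by $(1-\mathcal N/\iota)^4$ otherwise. Sum over candidates in each of the $O(\log n)$ windows, and apply lemma 2 and (11). This yields (5), with $1+o(1)$ replaced by
$$\int_{\mathbb R} e^y\exp(-e^{y-2\eta})\,dy+Ce^{-x_1}+\epsilon_r+o(1).$$
Here $\epsilon_r$ is the error from truncating the exponential series, and tends to zero as $r\to\infty$ for fixed $x_1$. The integral equals $e^{2\eta}$. Taking $\eta$ small, $x_1$ large and then $r$ large proves (5). □

Equations (7), (8) and (12) also show that
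$$|S_{D^*}|^2\le e^{-ak^2+3k}\quad\text{outside an event of negligible probability.}\tag{13}$$

## 6. ROBUSTNESS AND EFFICIENCY

Let $\Pi_n$ be the projection, in the norm $\|\cdot\|$, onto the span of $\{e_j:|j|\le k/2\}$.

**Theorem 2** (Balance of arbitrary functions) *Under assumptions 1 and 2, for every $A$ and uniformly over all square-integrable $f$,*
$$\frac1nE\Big(\sum_iD_i^*f(X_i)\Big)^2\le(1+o(1))\|f-\Pi_nf\|^2+O(n^{-A})\operatorname{Var}f(X_i).$$

**Proof:** Write $\Delta_B(f)=\sum_{i\in B}D_i^*f(X_i)$, and $\Delta(f)$ for the full sum. We first show that
$$E\Delta(f)^2\le(1+o(1))n\quad\text{uniformly over }\|f\|=1.\tag{14}$$

Let $f_1=f\mathbf 1(|f|\le n^2)$ and $f_2=f-f_1$. Apply (5) with $A=7$ to $\chi=n^{-6}(\sum_{i\in B}d_if_1(X_i))^2$. Claim 4 of proposition 1 gives
$$E\Delta_B(f_1)^2\le(\sec^2\gamma+o(1))|B|\,\|f_1\|^2+o(1).$$
Use this for a set of $\lfloor(1-\varepsilon)n\rfloor$ units and for its complement, with $\varepsilon<1/2$. By Minkowski's inequality,
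$$E\Delta(f_1)^2\le(1+\sqrt\varepsilon)^2\sec^2\gamma\;n\|f_1\|^2+o(n).$$

Next, $E|f_2(X_i)|\le n^{-2}$ and $f_1f_2=0$. Bounding off-diagonal terms by their absolute values gives
$$E\Delta(f_2)^2\le n\|f_2\|^2+1,\qquad|E\Delta(f_1)\Delta(f_2)|\le1.$$
Since $\varepsilon$ and $\gamma$ are arbitrary, (14) follows.

Constants cancel from $\Delta$, so we may center $f$. The cosine coefficients of $\Pi_nf$ have norm at most $C\|f\|$. On the event in (13), $|\Delta(e_j)|\le e^{-ck^2}$ for all $|j|\le k/2$. Off it, $|\Delta(e_j)|\le Cn$. Thus $E\Delta(\Pi_nf)^2$ is a negligible multiple of $\|f\|^2$. Apply (14) to $f-\Pi_nf$, and use $(x+y)^2\le(1+1/n)x^2+(1+n)y^2$. □

**Corollary 1** *Let $\mathrm{MSE}^*$ and $\mathrm{MSE}^{CR}$ denote $E(\widehat\beta-\beta)^2$ under $D^*$ and under complete randomization. Then:*

1. *$\mathrm{MSE}^*\le(1+o(1))\,\mathrm{MSE}^{CR}$, uniformly over all outcome distributions.*
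2. *$n\,\mathrm{MSE}^*\to V$ for each outcome distribution.*

*Both claims also hold for the estimand $E\beta$, with Hahn's bound in place of $V$.*

**Proof:** With $f=(f_++f_-)/2$ and $\epsilon_i=Y_i-f_{D_i}(X_i)$,
$$\widehat\beta-\beta=\frac2n\sum_iD_if(X_i)+\frac2n\sum_iD_i\epsilon_i.\tag{15}$$
Hence $n\,\mathrm{MSE}^*=V+4E\Delta(f)^2/n$, while $n\,\mathrm{MSE}^{CR}=V+4\operatorname{Var}f(X_i)$. Now $\|f-\Pi_nf\|^2$ is at most $\operatorname{Var}f(X_i)$ and tends to zero. For the estimand $E\beta$, add $n\operatorname{Var}\beta$ to both expressions. □

### 6.1. *Discussion in the context of the literature*

Kallus (2021) shows that a single split can have $n-1$ times the worst-case risk of complete randomization. Banerjee et al. (2020) derive randomization from a concern for adversarial audiences. Cytrynbaum (2026, remark 4.2), whose sampling assumptions are ours, cites poor robustness and inference as drawbacks of the kernel-optimal split.

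The worst-case results let nature choose outcomes after seeing the sample. In corollary 1, nature may choose any outcome distribution, separately for each $n$ and knowing the design rule, but she must do so before the sample is drawn. For our prior, this change of timing reduces the factor $n-1$ to $1+o(1)$. The example in section 2 shows that it does not do so for every prior.

## 7. FREQUENTIST INFERENCE

Partition the cube into $b_n$ congruent subcubes, where $b_n\to\infty$ and $b_n=o(n)$. Let $\widehat\epsilon_i$ be $Y_i$ minus the mean outcome in its subcube and arm, and put $\widehat V=\frac4n\sum_i\widehat\epsilon_i^2$.

**Theorem 3** *Under assumptions 1 and 2 and the design $D^*$, for every fixed outcome distribution,*
$$\sqrt n(\widehat\beta-\beta)\to^dN(0,V),\qquad\widehat V\to^pV.$$
*Moreover, $\sqrt n(\widehat\beta-E\beta)$ is asymptotically centered normal with variance equal to Hahn's bound. The same limits hold with the posterior mean in place of $\widehat\beta$.*

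In particular, if $V>0$, then $\widehat\beta\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ covers $\beta$ with limiting probability $1-\alpha$.

**Proof:** The first term of (15) is $o_p(n^{-1/2})$ by theorem 2. By (14) and truncation, $\Delta(u)/n\to^p0$ for every integrable $u$. Hence $\frac4n\sum_i\sigma^2_{D_i}(X_i)\to^pV$.

Given $(X,D)$, the $\epsilon_i$ are independent and centered. They are dominated by the i.i.d. square-integrable variables $\max_\pm|Y_i^\pm-f_\pm(X_i)|$. So Lindeberg's condition holds in probability, and $\frac4n\sum\epsilon_i^2\to^pV$. This gives the first limit, conditionally on $(X,D)$. The ordinary central limit theorem for $\beta$ then gives the population version.

Let $P$ project onto the subcube-by-arm indicators, so that $\operatorname{tr}P\le2b_n$. Then
$$\widehat\epsilon-\epsilon=(I-P)(f_{D_i}(X_i))_i-P\epsilon.$$
The first term has squared norm $o_p(n)$, since subcube averages approximate $f_\pm$ in $L^2$. For the second, for every $u>0$,
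$$E|P\epsilon|^2\le2b_nu+n\sum_\pm E\big[\sigma_\pm^2\mathbf 1(\sigma_\pm^2>u)\big].$$
Thus $|\widehat\epsilon-\epsilon|^2=o_p(n)$, and $\widehat V\to^pV$.

Finally, the posterior slopes solve a ridge regression and have norm at most $|Y|/\sigma$. The posterior mean therefore differs from $\widehat\beta$ by at most $2|S_{D^*}||Y|/(n\sigma)$. This is $o_p(n^{-1/2})$ by (13). □

## 8. CONCLUSION

For the prior studied here, random sampling removes the first-order conflict between Bayesian optimality and frequentist robustness. The same assignment is exactly optimal if the prior is right, and efficient and uniformly robust if it is wrong.

The results have limits. They concern the exact optimum, equal arms, and covariates recorded without rounding. They give no algorithm and no useful finite-sample constants. They also use the reflecting boundary, which keeps the resolution of the basis uniform across the cube. We have not proved them for the unreflected kernel in Kasy's suggested prior, or for kernels of finite smoothness.

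## APPENDIX A: PROOF OF LEMMA 1

Regard $g\in\mathcal G$ as a trigonometric polynomial on the torus $(\mathbb R/2\mathbb Z)^p$, even in each coordinate. Its frequencies are at most $4k$, and $\|g\|_\infty\le e^{Ck^{5/3}}\le e^{k^2}$. Write $[u]$ for the distance from $u$ to $\pi\mathbb Z$.

### *Deviations from $\pi\mathbb Z$ cannot be thin*

Restrict $g$ to a coordinate line through any point. Take that point as origin and $1/(4k)$ as the unit of length, so that $g$ has exponential type at most one. We claim that one of the following holds:

(i) $|g'|\le e(\log k)^{11}$ on $[-1,1]$.

(ii) The set $\{[g]\ge1\}$ has density at least $c/\log k$ in $[-R,R]$, for some $R\ge1$.

Let $y$ maximize $|g'(x)|e^{-|x|}$, and write $|g'(y)|=e^\tau$. If (i) fails, then $\tau\ge|y|+11\log\log k$. For real $x$ we also have
$$\log|g'(x)|\le\tau+\min(|x-y|,k^2).$$

For a function of type at most one that is bounded on the line, the log-modulus at $z$ is at most $|\operatorname{Im}z|$ plus the Poisson integral of its boundary log-modulus (Levin, 1996). Put $r=\alpha\tau/\log k\ge1/k$, with $\alpha$ a small constant. It follows that
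$$\log|g'(z)|\le\tau+Cr\log k=(1+C\alpha)\tau\qquad\text{for }|z-y|\le6r.$$

We use Cartan's estimate (Levin, 1996, lecture 11). If $u$ is analytic on $|z|\le2er$ and $|u(0)|=1$, then $\log|u|\ge-C\log\max|u|$ on $|z|\le r$, outside discs of total radius $r/2$. For small $\alpha$, this gives $|g'|\ge e^{0.9\tau}$ on a subset of $[y-r,y+r]$ of measure at least $r$. Since $1/r\le e^{0.1\tau}$, Cauchy's estimate gives $|g''|\le e^{1.2\tau}$ on $[y-2r,y+2r]$.

For each $x$ in this subset, $g'$ therefore varies by a factor $1+o(1)$ on $[x,x+4\pi/|g'(x)|]$. So $\{[g]\ge1\}$ fills at least a quarter of that interval. By the Vitali covering lemma, it has measure at least $cr$ in $[-2\tau,2\tau]$. This proves (ii).

Return to the original units. Let $U_0=\{[g]>\gamma\}$, and for $i\le p$ let
$$U_i=\Big\{x:[g(x)]>\gamma\Big(1-\frac i{2p}\Big),\ \operatorname{dist}_\infty(x,U_0)\le\frac i{4k}\Big\}.$$
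Take $i<p$, a point of $U_i$, and any coordinate direction. By (i) or (ii), the point is the center of a segment in that direction, of half-length at least $1/(4k)$, in which $U_{i+1}$ has density at least $(\log k)^{-12}$.

The one-dimensional Hardy–Littlewood inequality now applies along each line. For any box $\mathcal B$, thickening $U_i+\mathcal B$ by $1/(4k)$ in one direction gives a set of volume at most $C(\log k)^{12}\operatorname{vol}(U_{i+1}+\mathcal B)$. Using each direction once,
$$\operatorname{vol}\Big(U_0+\big[-\tfrac1{4k},\tfrac1{4k}\big]^p\Big)\le C(\log k)^{12p}\operatorname{vol}U_p.\tag{A.1}$$

### *Coding the deviations*

Tile the torus by closed cubes of side of order $1/k$, and at most $1/(4k)$. By Bernstein's inequality we can choose the side so that every $u$ in the span of $1$ and $\psi$ oscillates by at most $\gamma\|u\|_\infty/32$ on each cube.

Call a cube *bad* if it meets $U_0$. Every $g\in\mathcal G\setminus\mathcal G_0$ has $b\ge1$ bad cubes. Otherwise it would stay within $\gamma$ of one multiple of $\pi$, which must be zero since its mean is $t_0$. Let $\mathcal O$ be the union of the at most $Cb$ cubes within distance $p/(4k)$ of a bad cube. By (A.1),
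$$U_p\subset\mathcal O,\qquad P(X_i\in U_p)\ge cb\,k^{-p}(\log k)^{-12p}.\tag{A.2}$$

The *code* of $g$ records:

- the bad cubes;
- the nearest multiple of $\pi$ on each connected component of the union of the other cubes;
- the values of $g$ at the centers of the cubes of $\mathcal O$, rounded to multiples of $\gamma/16$.

Each component touches a bad cube. There are thus at most $\exp(Cbk^{5/3})$ codes with $b$ bad cubes.

Two functions with the same code differ by at most $1$ at every center. By the oscillation bound they differ by at most $2$ everywhere, and hence by at most $\gamma/8$ on $\mathcal O$.

### *Comparison with the central integral*

Let $\cos_0u=\cos u\cdot\mathbf 1(|u|\le\pi/2)$, which is log-concave. By Prékopa's theorem,
$$\Phi(y)=\int_{\mathcal G}\prod_i\cos_0(g(X_i)-y_i)\,\rho(g)\,dg$$
is log-concave in $y$. It is also even, so $\Phi(y)\le\Phi(0)$.

Fix a representative $\tilde g$ of each code. If $X_i\in\mathcal O$ and $[\tilde g(X_i)]>\gamma/2$, put $y_i=\tilde g(X_i)$. Every $g$ with that code then satisfies
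$$|\cos g(X_i)|\le\theta\cos_0(g(X_i)-y_i),\qquad\theta=\frac{\cos(3\gamma/8)}{\cos(\gamma/8)}<1.$$
For the other units let $y_i$ be the multiple of $\pi$ nearest to $\tilde g(X_i)$. Then $|\cos g(X_i)|=\cos_0(g(X_i)-y_i)$.

The integral over $\mathcal G\setminus\mathcal G_0$ is therefore at most $\Xi\,\Phi(0)$, where
$$\Xi=\sum_{\text{codes}}\theta^{\#\{i:\,X_i\in U_p(\tilde g)\}}$$
does not depend on $\rho$. By (A.2) and $n\asymp k^{p+2}$,
$$E\Xi\le\sum_{b\ge1}\exp\big(Cbk^{5/3}-cbk^2(\log k)^{-12p}\big)\le e^{-3k}.$$

Finally, $\Phi(0)$ is at most the sum of the two integrals in the lemma. The inequality thus holds whenever $\Xi\le e^{-k}/2$. The same argument applies with two units deleted. Markov's inequality and a union bound finish the proof. □

## APPENDIX B: PROOF OF LEMMA 2

### *An oscillatory integral*

Let $1\le l\le k_+$, and let $t$ be supported on the $M_l$ indices $0<|j|\le l$. For any grid of cells of side $\delta$, with $1/\delta$ an integer,
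$$\Psi(t):=\sum_{\text{cells}}\Big|\int_{\text{cell}}e^{\mathrm it\cdot\psi}\Big|\le\min\big(1,Cz^{-1/(4pl)}\big),\qquad z=\frac{|t|}{l+1/\delta}.\tag{B.1}$$

To prove this we use the Turán–Nazarov inequality of Fontes-Merz (2006). A trigonometric polynomial $u$ of degree at most $l$ in each variable satisfies $\|u\|_\infty\le(C/v)^{2pl}\sup_E|u|$ for every set $E$ of normalized measure $v$.

Some partial derivative $u$ of $t\cdot\psi$ has $\|u\|_\infty\ge c|t|$. Thus $\{|u|\le|t|z^{-1/2}\}$ has measure at most $Cz^{-1/(4pl)}$. On each line in the corresponding direction, the complement splits into at most $C(l+1/\delta)$ intervals, each inside a cell, on which $u$ is monotone. Integration by parts bounds the integral over each by $Cz^{1/2}/|t|$. This proves (B.1).

Taking $\delta=1$ and frequency $2t$ gives $\int\cos^2g\le3/4$ for $|t|\ge e^{Ck}$. Since the density is at least $c_0$,
$$E|\cos g(X_i)|\le1-c_0/8\quad\text{for }|t|\ge e^{Ck}.\tag{B.2}$$
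With $u_l=\lceil8plM_l\rceil$, polar coordinates give
$$\int\Psi(t)^{u_l}dt\le(e^{Cl}/\delta)^{M_l}.\tag{B.3}$$
Taking $\delta=1$ and using Fourier inversion, we obtain the following.

**(B.4)** *A signed sum of at least $u_l$ independent vectors $(e_j(X_i))_{0<|j|\le l}$, with covariate densities at most $2/c_0$, has density at most $e^{ClM_l}$.*

Indeed, comparing just $u_l$ of the covariates with uniform ones costs a factor $(2/c_0)^{u_l}$, and further summands cannot increase the bound. Note that $u_{k_+}=O(n/k)$.

### *Regular tuples*

The *pattern* of unit $i$ in a tuple $(d^1,\dots,d^r)$ is $(d_i^1,\dots,d_i^r)$. Call the tuple *regular* if each of the $2^r$ patterns occurs at least $2\xi n$ times in $H$. Here $\xi$ is a small constant, chosen last. By Hoeffding's inequality, irregular tuples form a fraction at most $e^{-cn}$ of $\mathscr D^r$. The constants $c$ in this subsection do not depend on $\xi$, once $\xi$ is small.

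Fix a set $I$ of at most $\xi n$ units, and condition on $\mathcal F$ and $X_I$. Let $\mathfrak m$ be the conditional expectation of the measure placing mass $|\mathscr D|^{-r}\prod_\ell\chi_\ell$ at $(s_{d^1},\dots,s_{d^r})$ for each regular tuple. Let $\varphi_i(t)$ be the average of $e^{\mathrm it\cdot\psi}$ over the cell of $\tilde X_i$.

Enforce equal arms as in (3), and sum over the signs in $B_2$. The Fourier transform of $\mathfrak m$ is then bounded by
$$Cn^{r/2}\Big[\int\prod_{i\in B_2}\prod_\ell|\cos(t_{0\ell}+t_\ell\cdot\psi(X_i))|\,dt_0\Big]\Big[2^{-r|H|}\sum\prod_{i\in H\setminus I}\Big|\varphi_i\Big(\sum_\ell d_i^\ell t_\ell\Big)\Big|\Big],$$
where the sum is over regular sign arrays on $H$.

Given $H$, the two brackets are independent, and $E|\varphi_i|=\Psi$. If some $|t_\ell|\ge\Omega$, the first bracket has expectation at most $e^{-cn}$. In each term of the second, keep $u_{k_+}$ factors from each of $r$ linearly independent patterns. A linear change of variables and (B.3) bound the integral of its expectation by $(e^{Ck}/\delta)^{Mr}=e^{o(n)}$.

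So $\mathfrak m-\mathfrak m*G^{\otimes r}$ has a density whose supremum norm has expectation at most $e^{-cn}$. Integrate it against $N^r\prod_\ell F_\ell$, where $F_\ell=\mathbf 1(L\in U_\ell)$. This function has integral at most $e^{o(n)}$. Since $\|G\|_\infty\le e^{o(n)}$, we may restore the irregular tuples in the smoothed term.

Write $\mathcal R$ for $(N/|\mathscr D|)^r$ times the sum of $\prod_\ell\chi_\ell F_\ell(s_{d^\ell})$ over regular tuples. We have shown
$$E[\mathcal R\mid\mathcal F,X_I]=E\Big[\prod_\ell N\operatorname{Av}[\chi_\ell\,(F_\ell*G)(s_d)]\,\Big|\,\mathcal F,X_I\Big]+O_{L^1}(e^{-cn}).\tag{B.5}$$
For $I=\emptyset$, equation (10) identifies the right side with $\prod_\ell\mathcal I(\chi_\ell,U_\ell)$, up to a negligible error.

For $D^\circ$ this proves the lemma, with $\mathcal S$ the sure event. Irregular tuples contribute at most $T^re^{-cn}$, and there are $T^r(1+O(1/T))$ ordered tuples of distinct draws.

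For $D^*$, averaging over representatives gives $2^{-r}$ times the sum over tuples with $d^\ell\ne\pm d^{\ell'}$. Regular tuples have this property. It remains to control the others.

### *Nearly equal assignments*

A *short relation* is a vector $v\in\{0,\pm1\}^n$ with $b$ nonzero entries, $1\le b\le\xi n$, and $s_v\in\mathcal E$. Let $\mathcal S$ be the event that there is none. On $\mathcal E$, the coordinates with $|j|\le k/2$ are at most $e^{-ck^2}$ in absolute value.

For bounded $b$, a single cosine of a single covariate gives $P(s_v\in\mathcal E)\le e^{-ck^2}$. For larger $b$, apply (B.4) with $l=\min(cb^{1/(p+1)},k/2)$. This gives
$$P(s_v\in\mathcal E)\le e^{-cM_lk^2}\le e^{-cbk}+e^{-cn}.$$
There are $2^b\binom nb$ vectors with $b$ nonzero entries. For small $\xi$, therefore, $\sum_vP(s_v\in\mathcal E)$ is negligible, and so is $P(\mathcal S^c)$.

The product in (B.5) is bounded by $n^C$. Taking $I$ to be the support of $v$,
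$$E[\mathbf 1_{\mathcal S^c}\mathcal R]\le\sum_v\big(n^CP(s_v\in\mathcal E)+Ce^{-cn}\big),$$
which is also negligible for small $\xi$.

If $s_d,s_{d'}\in\mathcal E$, then $s_{(d\pm d')/2}\in\mathcal E$. So on $\mathcal S$ every contributing tuple is *separated*: any two of its members agree at more than $\xi n$ units and disagree at more than $\xi n$ units.

### *Separated irregular tuples*

Condition on $H$. Call a pattern *frequent* if it occurs at least $u_{k_+}$ times among all units. Only $o(n)$ units have other patterns. Let $b$ be the rank of the frequent patterns.

Choose $b$ frequent patterns and $b$ coordinates that form a nonsingular matrix. Its determinant is a nonzero integer. Apply (B.4) to the sums over these $b$ classes, conditionally on the other units. By (8),
$$P(\text{all }s_{d^\ell}\in\mathcal E\mid H)\le2^{-bn}e^{o(n)}.$$

If $b=r$, there are at most $2^{rn}e^{-cn}$ irregular tuples, and their contribution is negligible.

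If $b<r$, the chosen coordinates determine each frequent pattern linearly, so there are at most $2^b$ frequent patterns. Suppose there were exactly $2^b$. Any other coordinate would then be a linear function on $\{\pm1\}^b$ with values $\pm1$. Its coefficients would have both $\ell^1$ and $\ell^2$ norm one, so it would equal a chosen coordinate up to sign. Two members of the tuple would then agree, up to sign, at all but $o(n)$ units, contradicting separation.

Hence there are at most $(2^b-1)^ne^{o(n)}$ separated tuples of rank $b<r$. Their contribution is negligible too. □
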